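# Worst-Case Model-Based Priors for Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based group testing, the defective set is drawn uniformly from a known family $\mathcal S$ of size-$k$ subsets of $n$ items. We ask how many noiseless non-adaptive tests the hardest family of a given size requires, when the design may be tailored to the family. We take $k=\Theta(n^\theta)$ with $\theta\in(0,1)$ and $\log_2|\mathcal S|\sim\beta k\log_2\frac nk$, and we allow $\alpha k$ false positives and $\alpha k$ false negatives. We give an explicit constant $T(\alpha,\beta)$ such that $(T+o(1))k\log_2\frac nk$ tests yield vanishing error probability for every family. We prove that no design does better on the hardest family when $(\alpha,\beta)$ lies outside an explicit strip, and in particular whenever $\alpha+\beta\le\frac12$ or $\beta\ge\frac12$. Inside the strip, we prove optimality to within a factor of $\frac{16}{15}$. Our design does not depend on $\mathcal S$. In one of its two regimes, it makes polynomially many items share a column, with the exponent drawn at random. As $\alpha=\beta\to0$, it needs a $1-1/e$ fraction of the tests in the best previous bound.

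## I. Introduction

Group testing identifies a few defective items by testing pools, each of which reports whether it contains a defective [2]. When all size-$k$ defective sets are equally likely, the cost of approximate recovery is well understood. Recovering all but a fraction $\alpha$ of the defectives takes asymptotically $(1-\alpha)\log_2\binom nk$ non-adaptive tests [3]–[5].

Lau, Scarlett and Sun [1] considered a defective set that is known to lie in a smaller family $\mathcal S$. Among their results are an achievability bound and a converse that depend only on $|\mathcal S|$. These are far apart. The first can exceed $\log_2|\mathcal S|$ by an arbitrarily large factor, and the second can be zero. They also observed that for some families the design must be changed along with the decoder.

This leads to the question studied here: *if the design may be tailored to $\mathcal S$, how many tests does a bound on $|\mathcal S|$ guarantee?* We state the problem precisely before describing earlier work and our answer.

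### A. Problem Setup

*1) Observation model:* There are $n$ items and a defective set $S\subset[n]$ of size $k=\Theta(n^\theta)$, where $\theta\in(0,1)$. A non-adaptive design is a matrix $\mathsf X\in\{0,1\}^{t\times n}$, and the outcomes are $Y_i=\bigvee_{j\in S}X_{ij}$. We write $L=\lfloor\log_2\frac nk\rfloor$, so that $L=\Theta(\log n)$. Entropies are in bits, and $H_2$ is the binary entropy function.

*2) Prior:* The set $S$ is uniform on a known family $\mathcal S$ of size-$k$ sets, where
$$|\mathcal S|=2^{(\beta+o(1))kL},\qquad \beta\in(0,1).\tag{1}$$

*3) Recovery criterion:* Fix $\alpha\in(0,1)$, which is denoted by $\alpha^*$ in [1]. Let $d(S,\widehat S)=\max\{|S\setminus\widehat S|,|\widehat S\setminus S|\}$. The error probability of an estimate $\widehat S$ is $P_e=\mathbb P[d(S,\widehat S)>\alpha k]$.

*4) Worst-case threshold:* Let $T^*(\alpha,\beta)$ be the infimum of the constants $T$ with the following property. For every sequence of families satisfying (1), there are designs with $t\le TkL$ and decoders such that $P_e\to0$. Both the design and the decoder may depend on $\mathcal S$, and there is no computational restriction.

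The answer is expressed through the functions
$$I_\nu(u)=e^{-(1-u)\nu}H_2(e^{-u\nu}),\qquad C(u)=\max_{\nu>0}I_\nu(u).\tag{2}$$
Here $I_\nu(u)$ is the information that a test containing $\nu$ defectives on average gives about a fraction $u$ of the defectives, when the others are known [3]. On $(0,1]$, the function $C$ is continuous and strictly increasing, $C(u)/u$ is strictly decreasing, and $C(1)=1$ (see Appendix C).

### B. Related Work

*1) The uniform prior:* Scarlett and Cevher [3], [4] showed that $(1+o(1))kL$ tests suffice for approximate recovery, and that $(1-\alpha-o(1))kL$ are necessary. Truong, Aldridge and Scarlett [5] matched the lower bound by leaving a fraction $\alpha$ of the items untested. Bernoulli designs cannot match it, because they exhibit an all-or-nothing transition [5], [6].

*2) Arbitrary families:* The closest work is [1], whose Corollaries II.3 and II.4 give
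$$\max\{0,\beta-\alpha\}\ \le\ T^*(\alpha,\beta)\ \le\ \frac{\beta}{C(\max\{\alpha,\beta\})}.\tag{3}$$
The upper bound uses a Bernoulli design. Gonen, Langberg and Sprintson [7] studied zero-error exact recovery for arbitrary families, and proved worst-case bounds $O(k\log|\mathcal S|)$ and $\Omega(k\log|\mathcal S|/\log k)$. De Bonis [8] showed that $O(\alpha^{-1}\log|\mathcal S|)$ tests eliminate every candidate at distance at least $\alpha k$ from $S$. Nikpey, Sarkar and Saeedi Bidokhti [9] considered arbitrary distributions, mainly with adaptive tests. These works do not determine the leading constant for approximate recovery.

*3) Techniques:* Our design uses random binning, as in Slepian–Wolf coding [10] and its universal versions [11]. Mapping items to classes before pooling is familiar from fast decoding [12]. Our first-moment calculation follows [1], [3]. The exponential law and the constant $1-1/e$ are reminiscent of randomized ski rental [13].

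Our converse relates recovery to a derivative of an entropy, in the spirit of the area theorem [14]. It also uses soft covering [15], the blowing-up lemma [16], and Newman's sampling argument [17].

### C. Contributions

Define
$$\mu=\min\left\{1,\ \max\left\{\frac{\beta}{1-\alpha},\ \frac{\alpha}{1-e^{-\alpha/\beta}}\right\}\right\},\qquad T(\alpha,\beta)=\frac{\min\{\beta,1-\alpha\}}{C(\mu)}.\tag{4}$$
Our results are as follows.

- *Achievability:* We prove $T^*\le T$ for all $(\alpha,\beta)$, using a random design that does not depend on $\mathcal S$. This is strictly below the upper bound in (3) for all $(\alpha,\beta)$.
- *Converse:* We construct families that are hard for every non-adaptive design. They show that $T^*=T$ unless $\frac12<\mu<\frac1{2-\alpha}$. In this strip we do not determine $T^*$ exactly, but we show that $T/T^*\le\min\{\frac{16}{15},\,1+\frac16\ln^2(1-\alpha)\}$.
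- *Consequences:* If $\alpha+\beta\ge1$, the hardest family needs asymptotically as many tests as having no prior information. If $\alpha+\beta<1$, it needs a constant factor more than $\log_2|\mathcal S|$ tests, even though errors are allowed. This factor diverges as $\alpha,\beta\to0$.

## II. Worst-Case Bounds for Model-Based Priors

### A. General Achievability and Converse Bounds

*1) Achievability:* Our first result applies to every family of the given size.

**Theorem II.1.** Fix $\alpha,\beta\in(0,1)$ and $\epsilon>0$. There is a random non-adaptive design with $t\le(T(\alpha,\beta)+\epsilon)kL$ tests, whose law depends only on $(n,k,\alpha,\beta,\epsilon)$, with the following property. For every sequence of families with $|\mathcal S|\le2^{(\beta+o(1))kL}$, some decoder attains
$$\max_{S\in\mathcal S}\ \mathbb P\big[d(S,\widehat S)>\alpha k\big]\to0,$$
where the probability is over the design.

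*Proof.* See Appendix A. ∎

Averaging over $S$ and fixing a good realization of the design gives $T^*\le T$.

The design splits the items into cells, so that most defectives are alone in their cell. Each cell draws a length $\ell\le L$ and hashes its items to labels of $\ell$ bits. Items with the same cell and label get the same column. The two terms in the maximum in (4) correspond to two laws for $\ell$.

- If $\ell\in\{0,L\}$, we obtain the discarding strategy of [5], which gives the first term.
- If $\ell$ is a truncated geometric variable, we obtain the second term. The decoder reads a label one bit at a time until it can identify the defective. Each bit roughly halves the number of candidates in $\mathcal S$, so about $\beta kL$ bits are read in total. By memorylessness, the label runs out at each step with the same probability, about $\alpha/(\beta L)$. Hence about $\alpha k$ defectives are lost, whatever the family.

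*2) Converse:* For $m\in(\alpha,1]$, let $\kappa=\frac{1-m}m$ and define
$$F_m(x)=\frac1{1-\alpha+x}+\frac{\kappa}{1-\alpha-\kappa x},\qquad \Gamma(m)=\frac1\alpha\int_0^\alpha\max\{F_m(0),F_m(x)\}\,dx.\tag{5}$$
Both denominators are positive on $[0,\alpha]$, since $1-\alpha-\kappa\alpha=1-\alpha/m$.

**Theorem II.2.** Fix $\alpha,\beta,\epsilon\in(0,1)$ and $m\in(\alpha,1]$, and let $b=\min\{\beta,1/\Gamma(m)\}$. There exist $\delta>0$ and a sequence of families satisfying (1) such that the following holds for all large $n$. Every non-adaptive design with
$$t\le(1-\epsilon)\frac{b}{C(m)}\,kL\tag{6}$$
has $P_e\ge\delta$ under every decoder.

*Proof.* See Appendix B. ∎

The hard family is a union of randomly placed subfamilies. In each subfamily, every defective is chosen from its own list of candidates, and the lists have one of two sizes. The decoder can easily learn which subfamily it is facing, but the designer cannot anticipate it. Defectives with short lists contribute little to $\log_2|\mathcal S|$, yet they turn tests positive as often as the others do.

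### B. The Worst-Case Threshold

Evaluating $\Gamma$ shows where the two theorems meet.

**Corollary II.3.** Let $\mu$ and $T$ be as in (4). If $\mu\le\frac12$ or $\mu\ge\frac1{2-\alpha}$, then
$$T^*(\alpha,\beta)=T(\alpha,\beta).$$
This includes all pairs with $\alpha+\beta\le\frac12$, with $\beta\ge\frac12$, or with $\alpha+\beta\ge1$. In the remaining case $\frac12<\mu<\frac1{2-\alpha}$, we have $T^*>\beta$ and
$$1\le\frac{T(\alpha,\beta)}{T^*(\alpha,\beta)}\le\min\Big\{\frac{16}{15},\ 1+\frac{\ln^2(1-\alpha)}6\Big\}.$$

*Proof.* See Appendix C. ∎

For example, when $\alpha=0.1$, the strip is approximately $0.448<\beta<0.474$, and there the two bounds differ by less than $0.2\%$. Outside the strip, knowing $\mathcal S$ at design time gives no first-order gain in the worst case, since the design of Theorem II.1 does not use it.

The table compares the threshold with (3) at four points outside the strip.

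| $(\alpha,\beta)$ | Lower bound in (3) | $T^*$ | Upper bound in (3) |
|---|---|---|---|
| $(0.1,\ 0.1)$ | 0 | 0.37 | 0.52 |
| $(0.25,\ 0.25)$ | 0 | 0.48 | 0.66 |
| $(0.05,\ 0.3)$ | 0.25 | 0.66 | 0.70 |
| $(0.1,\ 0.6)$ | 0.50 | 0.80 | 0.86 |

### C. Limiting Regimes

**Corollary II.4.** The following hold.

1. If $\alpha+\beta\ge1$, then $T^*(\alpha,\beta)=1-\alpha$.
2. For fixed $\beta$, we have $T^*(\alpha,\beta)\to\beta/C(\beta)$ as $\alpha\to0$.
3. For fixed $\lambda>0$, as $\beta\to0$,
$$T^*(\lambda\beta,\beta)=(1+o(1))\,\frac{1-e^{-\lambda}}{\lambda}\cdot\frac{e}{\log_2(1/\beta)}.$$

*Proof.* See Appendix C. ∎

Part 1 says that restricting $S$ to roughly $\binom nk^{1-\alpha}$ possibilities may save nothing to first order.

Part 2 concerns the loss of rate at small $\beta$ in (3). It was suggested in [1] that this loss might be partly due to a crude counting step. As $\alpha\to0$, the whole loss is unavoidable for the hardest family, under every design.

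In the regime of Part 3, the upper bound in (3) has $\min\{1,1/\lambda\}$ in place of $(1-e^{-\lambda})/\lambda$. The improvement is greatest at $\alpha=\beta$, where the ratio tends to $1-1/e$.

### D. Limitations

We leave open whether $T^*=T$ inside the strip. Our converse keeps $P_e$ bounded away from zero, and we do not claim that $P_e\to1$. Our decoder searches over $\mathcal S$ and is not computationally efficient.

## Appendix A: Proof of Theorem II.1 (General Achievability Result)

We write "w.h.p." for probability $1-o(1)$. All estimates are uniform over $S\in\mathcal S$. Since $T$ is continuous in $\alpha$, it suffices to attain $d(S,\widehat S)\le(\alpha+o(1))k$ w.h.p., and then to apply this with a slightly smaller $\alpha$.

Put $\lambda=\alpha/\beta$ and
$$w=\min\Big\{1-\alpha,\ \frac{1-e^{-\lambda}}\lambda\Big\}.$$
Note that $(1-e^{-\lambda})/\lambda\ge\beta/(\alpha+\beta)$. If $\alpha+\beta\ge1$, it follows that $w=1-\alpha$ and $\mu=1$. Otherwise $w>\beta$ and $\mu=\beta/w<1$. In both cases $T=w\mu/C(\mu)$. Choose $\nu$ with $I_\nu(\mu)=C(\mu)$.

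### A-I. Test design

Partition the items uniformly at random into $kL$ cells whose sizes differ by at most one. For large $n$, each cell has at most $2^L$ items.

Give the cells i.i.d. lengths $\ell_i\in\{0,\dots,L\}$. If $w=1-\alpha$, use
$$\mathbb P[\ell=0]=\alpha,\qquad\mathbb P[\ell=L]=1-\alpha.\tag{7}$$
Otherwise use
$$\mathbb P[\ell\ge s]=(1+\lambda/L)^{-s},\qquad s=0,\dots,L.\tag{8}$$
In both cases $\bar\ell:=\mathbb E\ell=(w+o(1))L$.

If $\ell_i<L$, give the items of cell $i$ independent uniform labels in $\{0,1\}^{\ell_i}$. If $\ell_i=L$, give them distinct labels in $\{0,1\}^L$.

The design has two parts, which are performed together.

- The first part has $t_1=\lceil TkL\rceil$ tests. For each cell $i$ and each possible label, independently draw a column whose entries are i.i.d. and equal zero with probability $\exp(-\nu\ell_i/(k\bar\ell))$. Each item receives the column of its cell and label.
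- The second part has $t_2=\lfloor\epsilon kL/2\rfloor$ tests, with i.i.d. entries that equal zero with probability $e^{-1/k}$.

The decoder knows the cells, lengths and labels. We first describe a procedure that uses the first part together with $o(kL)$ bits of advice, which may depend on $S$ and on the first part of the design. We then use the second part to remove the advice.

Fix $S\in\mathcal S$. Let $D$ be the set of cells containing exactly one defective, let $x_i$ be the defective in cell $i\in D$, and let $S_0$ consist of the other defectives. Since $\mathbb E|S_0|=O(k/L)$, w.h.p. $|S_0|\le k/\sqrt L$. We condition on such a partition.

The pair $(D,S_0)$ is given as advice, which takes $O(k\log L+k\log n/\sqrt L)=o(kL)$ bits. Let $\mathcal F$ be the set of strings $(x_i')_{i\in D}$, with $x'_i$ in cell $i$, such that $S_0\cup\{x_i':i\in D\}\in\mathcal S$. Then $x\in\mathcal F$ and $|\mathcal F|\le|\mathcal S|$.

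### A-II. Recovering the labels

**Lemma A.1.** W.h.p., at most $2^{o(kL)}$ distinct label strings of members of $\mathcal F$ are consistent with the first $t_1$ outcomes.

*Proof.* For $R\subseteq D$, put $u(R)=\sum_{i\in R}\ell_i/(k\bar\ell)$. W.h.p. $u(D)=1+o(1)$. Condition on lengths with this property and on the labels.

Let $N_0$ count the negative tests. Let $N_1(R)$ count the positive tests all of whose defectives lie in cells of $R$. Both are binomial, and a given test contains an item of $S_0$ with probability $o(1)$. By Hoeffding's inequality [18], a deviation of $t_1L^{-1/4}$ from the mean has probability $e^{-\Omega(k\sqrt L)}$. Hence w.h.p., simultaneously for all of the at most $2^k$ sets $R$,
$$\frac{N_0}{t_1}=e^{-(1-u)\nu}q+o(1),\qquad\frac{N_1(R)}{t_1}=e^{-(1-u)\nu}(1-q)+o(1),$$
where $u=u(R)$ and $q=e^{-u\nu}$. Condition on columns of the defectives for which this holds.

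Consider a label string that differs from the true one exactly on $R$. Its columns on $R$ are independent of those just fixed. It is therefore consistent with probability $q^{N_0}(1-q)^{N_1(R)}$. For any fixed $\zeta>0$, this equals $2^{-t_1(I_\nu(u)+o(1))}$ uniformly over $u\ge\zeta$. The number of such label strings arising from $\mathcal F$ is at most
$$\min\{2^{uk\bar\ell},|\mathcal S|\}\le2^{(\min\{wu,\beta\}+o(1))kL}.$$

The function $I_\nu$ is concave and increasing, with $I_\nu(0)=0$ (Appendix C). Thus $TI_\nu(u)\ge w\min\{u,\mu\}$. Either $w\mu=\beta$, or $\mu=1$ and $u\le\mu+o(1)$. In both cases $TI_\nu(u)\ge\min\{wu,\beta\}-o(1)$.

Each $R$ with $u(R)\ge\zeta$ therefore contributes at most $2^{o(kL)}$ consistent strings in expectation. Each other $R$ contributes at most $2^{\zeta kL}$. Sum over $R$, let $\zeta\to0$ slowly, and apply Markov's inequality. ∎

With a further $o(kL)$ bits of advice, the decoder thus learns the label of every $x_i$.

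### A-III. From labels to items

**Lemma A.2.** W.h.p., the labels of $(x_i)_{i\in D}$ and $o(kL)$ bits of advice determine all but $(\alpha+o(1))k$ of the $x_i$.

*Proof.* Number the cells of $D$ as $1,\dots,k'$, and expose their lengths and labels one cell at a time. Start from $\mathcal F_0=\mathcal F$. At step $i$, let $P_i(y)$ be the fraction of strings in $\mathcal F_{i-1}$ whose $i$-th entry is $y$, and put
$$\sigma_i=\min\{L,\lfloor-\log_2P_i(x_i)\rfloor\}.$$
This is determined before cell $i$ is exposed. Call the cell *resolved* if $\ell_i\ge\sigma_i$. We update as follows.

- If cell $i$ is resolved, $\mathcal F_i$ keeps the strings whose $i$-th entry is $x_i$.
- Otherwise, $\mathcal F_i$ keeps the strings whose $i$-th entry has the same label as $x_i$.

In particular, $x\in\mathcal F_i$ for all $i$.

*Resolved cells need little advice.* For a resolved cell, let $r_i$ be the rank of $x_i$ among the items of the cell that have its label. Items are ordered by decreasing $P_i$, with ties broken by index. If $\ell_i=L$, then $r_i=1$. If $\sigma_i\le\ell_i<L$, then at most $2^{\sigma_i+1}$ items precede $x_i$, and each shares its label with probability $2^{-\ell_i}$. So $r_i$ has conditional mean at most $3$.

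Set $r_i=1$ for unresolved cells. W.h.p. $\sum_ir_i\le kL$, so the ranks can be described with $\log_2\binom{kL}{k'}+1=o(kL)$ bits. Another $k$ bits specify which cells are resolved. From these, the decoder recursively reconstructs every $\mathcal F_i$ and every resolved $x_i$.

*Few cells are unresolved.* Under (7), only cells of length zero can be unresolved, and the claim follows. Consider (8).

In a resolved cell, $|\mathcal F_i|/|\mathcal F_{i-1}|=P_i(x_i)\le2^{-\sigma_i}$. In an unresolved cell, the mean of this ratio given the past and $\ell_i$ is at most $P_i(x_i)+2^{-\ell_i}\le2^{1-\ell_i}$. Hence
$$|\mathcal F_i|\cdot2^{\sum_{j\le i}(\min\{\sigma_j,\ell_j\}-1)}$$
is a supermartingale. Since $|\mathcal F_{k'}|\ge1$, Markov's inequality shows that with probability at least $1-2^{-k}$,
$$\sum_i\min\{\sigma_i,\ell_i\}\le\log_2|\mathcal S|+2k.\tag{9}$$

For every integer $\sigma\in[0,L]$, summing a geometric series in (8) gives
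$$\mathbb P[\ell<\sigma]=\frac\lambda L\,\mathbb E\min\{\sigma,\ell\}.$$
So the variables $\mathbf 1\{\ell_i<\sigma_i\}-\frac\lambda L\min\{\sigma_i,\ell_i\}$ are bounded martingale differences, and their sum is $o(k)$ w.h.p. by Azuma's inequality. By (9), at most $(\lambda\beta+o(1))k=(\alpha+o(1))k$ cells are unresolved. ∎

### A-IV. Removing the advice

Run the procedure with every advice string of the allowed length, padding or truncating each output to size $k$. This yields a list of $2^{o(kL)}$ sets. W.h.p., one of them is within distance $(\alpha+o(1))k$ of $S$. The list is independent of the last $t_2$ tests.

For a size-$k$ set $A$, count the negative tests among the last $t_2$ that are disjoint from $A$. This count is binomial with success probability
$$e^{-|S\cup A|/k}=e^{-1-d(S,A)/k}.$$
By Hoeffding's inequality and a union bound, w.h.p. the counts of all sets in the list are within $o(t_2)$ of their means. The set with the largest count then has distance at most $(\alpha+o(1))k$ from $S$. This proves Theorem II.1.

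## Appendix B: Proof of Theorem II.2 (General Converse Result)

Write $c=1-\alpha$ and $M=\lceil\beta kL\rceil$. Since $\Gamma(m)\ge F_m(0)=1/(cm)$, we have $b\le cm$. Since $C(m)\ge m$, condition (6) implies $t\le kL\le n$.

It suffices to consider deterministic designs. Let $\operatorname{err}(\mathsf X,\mathcal S')$ be the smallest error probability of any decoder when $S$ is uniform on $\mathcal S'$. Every $o(1)$ term below is uniform over the designs.

We first show that a suitable random family is hard on average for each fixed design. We then combine many independent copies into one family that is hard for all designs.

### B-I. The random families

Let $f:[k]\times\{0,1\}^L\to[n]$ be a uniformly random injection. An array $u\in\{0,1\}^{k\times L}$ with rows $u_i$ encodes the set
$$S_f(u)=\{f(i,u_i):i\in[k]\}.$$

Fix a tuple $\xi=(p,s_1,s_2,\eta)$ with $p\in[m,1]$ and $0<\eta<s_1\le s_2\le1$. Let $A$ be a uniformly random subset of $[k]$ of size $a=\lceil pk\rceil$. Let $\pi$ be a uniformly random permutation of $[L]$, and put $B_s=\{\pi(1),\dots,\pi(s)\}$. For integers $0\le r_1\le r_2\le L$, define
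$$G(r_1,r_2)=(A^c\times B_{r_1})\cup(A\times B_{r_2}).$$
With $L_j=\lfloor s_jL\rfloor$ and $L_0=\lfloor\eta L\rfloor$, set
$$G=G(L_1,L_2),\qquad G^-=G(L_1-L_0,L_2-L_0).$$

Fix the bits outside $G$ uniformly at random, and let $\Omega$ be the resulting set of $2^{|G|}$ arrays. The family $\mathcal S_\xi$ is the image under $S_f$ of a uniformly random subset of $\Omega$ of size $N_\xi=\min\{2^{|G|},2^M\}$. The parameter $\eta$ is used only in the analysis.

The size $N_\xi$ is deterministic. Averaged over the construction, a uniform member of $\mathcal S_\xi$ is a uniform size-$k$ subset of $[n]$.

**Lemma B.1.** There are a finite set $\Xi$ of tuples and a constant $\delta_0>0$ such that every design satisfying (6) has
$$\sum_{\xi\in\Xi}\mathbb E\operatorname{err}(\mathsf X,\mathcal S_\xi)\ge\delta_0-o(1).$$

We prove this in Sections B-II to B-V.

### B-II. The information profile of a design

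We begin by modifying the design. Delete all tests containing more than $L^2n/k$ items. For a uniform size-$k$ set, these are all positive except with probability $te^{-L^2}=o(1)$.

At most $n/L^2$ items belong to more than $L^5$ of the remaining tests. Remove these items from all tests, and add an individual test for each of them.

The new outcomes determine the old ones except with probability $o(1)$. It therefore suffices to prove Lemma B.1 for the modified design. This design has at most $2n$ tests, and every item is in at most $L^5$ of them.

Now fix $f$. Let $U$ be a uniform array, and let $\mathbf Y$ be the outcome vector of $S_f(U)$. For a set $V$ of bit positions, define
$$J(V)=H(\mathbf Y\mid U_{V^c}).$$
Then $J(\emptyset)=0$. For disjoint $V$ and $W$, independence of the bits gives
$$J(V\cup W)-J(V)=|W|-H\big(U_W\mid\mathbf Y,U_{(V\cup W)^c}\big).\tag{10}$$
This increment lies in $[0,|W|]$, and it does not increase when $V$ is enlarged. In other words, $J$ is monotone and submodular.

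Let $A_0$ be a uniform subset of $[k]$ of size $a_0=\lceil mk\rceil$, and define
$$\Psi(s)=\frac1{a_0}\,\mathbb E\big[J(A_0\times B_s)\mid f\big],\qquad\rho(s)=\Psi(s)-\Psi(s-1).$$
By (10) and the exchangeability of $\pi$, the sequence $\rho$ is nonincreasing and lies in $[0,1]$.

The *profile* $\psi_f:[0,1]\to[0,1]$ is the linear interpolation of the points $(s/L,\Psi(s)/L)$. It is concave, nondecreasing and 1-Lipschitz, and $\psi_f(0)=0$.

**Lemma B.2.** With probability at least $\epsilon/2-o(1)$ over $f$, we have $m\psi_f(1)\le(1-\epsilon/2)b$.

*Proof.* Let $S'$ consist of the $k-a_0$ defectives whose rows lie outside $A_0$. Subadditivity of entropy and removal of conditioning give
$$a_0L\,\mathbb E\psi_f(1)\le\sum_iH(Y_i\mid S'),$$
where $f$ is random on the right-hand side. There, $S'$ is a uniform set of its size, and the other defectives form a uniform subset of the remaining items.

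A test of size $\nu n/k$ with $\nu\le L^2$ misses $S'$ with probability $e^{-(1-m)\nu}+o(1)$. Given any $S'$ that it misses, it is negative with probability $e^{-m\nu}+o(1)$. It therefore contributes at most $C(m)+o(1)$ to the sum. The added individual tests contribute at most $(n/L^2)H_2(k/n)=o(kL)$ in total.

By (6), $\mathbb E[m\psi_f(1)]\le(1-\epsilon)b+o(1)$. Markov's inequality completes the proof. ∎

The same profile controls every tuple $\xi$. For a function $\psi$, write
$$\mathsf H_\xi(\psi)=(1-p)\psi(s_1)+p\psi(s_2),$$
$$\mathsf D_\xi(\psi)=(1-p)\big[\psi(s_1)-\psi(s_1-\eta)\big]+p\big[\psi(s_2)-\psi(s_2-\eta)\big].$$

**Lemma B.3.** For every $f$ and $\xi$,
$$\mathbb E[J(G)\mid f]\le(\mathsf H_\xi(\psi_f)+o(1))kL,$$
$$\mathbb E[J(G)-J(G^-)\mid f]\le(\mathsf D_\xi(\psi_f)+o(1))kL.$$

*Proof.* For $j\le j'$, let $Q\subseteq Q'$ be uniformly random nested subsets of $[k]$ of sizes $j$ and $j'$. Let $g_s(j,j')$ be the expected increase in $J$ when $Q\times\{\pi(s)\}$ is added to $Q'\times B_{s-1}$.

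By submodularity, $g_s$ is concave in $j$ and nonincreasing in $j'$. Also $g_s(0,j')=0$. Hence, for $j\ge a_0$,
$$g_s(j,j')\le\frac j{a_0}\,g_s(a_0,j')\le\frac j{a_0}\,g_s(a_0,a_0)=j\rho(s).$$

Consider raising $r_2$ from $s-1$ to $s$ in $G(r_1,r_2)$. The starting set contains $A\times B_{s-1}$. Since $a\ge a_0$, the expected increase in $J$ is at most $g_s(a,a)\le a\rho(s)$.

Next consider raising $r_1$ from $s-1$ to $s\le r_2$. The starting set contains $([k]\times B_{s-1})\cup(A\times\{\pi(s)\})$. The expected increase is therefore at most
$$g_s(k,k)-g_s(a,k)\le\frac{k-a}k\,g_s(k,k)\le(k-a)\rho(s).$$

Sum these bounds from $\emptyset$ to $G$, and from $G^-$ to $G$, raising $r_2$ first in each case. The rounding errors are $O(k+L)$. ∎

### B-III. Every small profile has a weak point

Let $\mathcal K$ be the set of concave, nondecreasing, 1-Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=0$ and $m\psi(1)\le(1-\epsilon/2)b$.

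**Lemma B.4.** There are a finite set $\Xi$ of tuples and a constant $\gamma>0$ such that, for every $\psi\in\mathcal K$, some $\xi\in\Xi$ satisfies
$$\mathsf H_\xi(\psi)\le\beta-\gamma,\qquad\mathsf D_\xi(\psi)\le(c-\gamma)\eta.\tag{11}$$

*Proof.* The set $\mathcal K$ is compact in the uniform norm, and $\mathsf H_\xi,\mathsf D_\xi$ are continuous. So it suffices to find, for each $\psi\in\mathcal K$, one tuple with $\mathsf H_\xi(\psi)<b$ and $\mathsf D_\xi(\psi)<c\eta$.

Suppose that there is none, and let $\psi'$ denote the left derivative. Letting $\eta\to0$ shows that, for all $p\in[m,1]$ and $0<s_1\le s_2\le1$,
$$(1-p)\psi(s_1)+p\psi(s_2)<b\quad\Longrightarrow\quad(1-p)\psi'(s_1)+p\psi'(s_2)\ge c.\tag{12}$$

Taking $s_1=s_2$ shows that $\psi'\ge c$ wherever $\psi<b$. As $b\le c$, this forces $\psi(1)\ge b$. Since $m\psi(1)<b$, we get $m<1$, and hence $\kappa>0$. Since $b/m=b+\kappa b$, we can write
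$$\psi(1)=b+\kappa v_*,\qquad0\le v_*<b.$$

Taking $p=m$, $s_2=1$ and $s_1$ small in (12) gives $m\psi'(1)\ge m-\alpha>0$. Thus $\psi$ is strictly increasing. The function $r=\psi'\circ\psi^{-1}$ is left-continuous and at most one, and it satisfies
$$\int_0^{\psi(1)}\frac{dy}{r(y)}=1.$$

Let $0<v\le v_*$ and $v\le v'<b$. The weight $p=v'/(v'+\kappa v)$ is at least $m$, and
$$(1-p)(b-v')+p(b+\kappa v)=b.$$
Apply (12) at points where $\psi$ is slightly below $b-v'$ and $b+\kappa v$. By left-continuity,
$$\kappa v\,[r(b-v')-c]+v'\,[r(b+\kappa v)-c]\ge0.$$
Define $x(v)=\frac1\kappa\max\{0,\,c-r(b+\kappa v)\}$. Since $r(b-v')\ge c$, we obtain
$$x(v)\le\frac v{v'}\,[r(b-v')-c].$$
The choices $v'=v$ and $v'\uparrow b$ give, respectively,
$$r(b-v)\ge c+x(v),\qquad0\le x(v)\le\alpha v/b.$$
Both remain true on $(v_*,b)$ if we set $x(v)=0$ there.

We also have $r(b+\kappa v)\ge c-\kappa x(v)$ for $v\le v_*$. Since $v_*<b$ and $F_m$ is convex on $[0,\alpha]$,
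$$\begin{aligned}1&=\int_0^b\frac{dv}{r(b-v)}+\int_0^{v_*}\frac{\kappa\,dv}{r(b+\kappa v)}\\&<\int_0^bF_m(x(v))\,dv\\&\le\int_0^b\max\{F_m(0),F_m(\alpha v/b)\}\,dv=b\,\Gamma(m)\le1.\end{aligned}$$
This is a contradiction. ∎

### B-IV. Recovery fails on the subcube

Let $\operatorname{suc}(G)$ be the largest probability with which $S_f(U)$ can be estimated to within distance $\alpha k$ from $(\mathbf Y,U_{G^c})$, for given $f$ and $G$.

**Lemma B.5.** If $\mathsf D_\xi(\psi_f)\le(c-\gamma)\eta$, then $\mathbb E[\operatorname{suc}(G)\mid f]=o(1)$, uniformly over such $f$.

*Proof.* Let $Z=J(G)-J(G^-)$, and generate $A$ from a uniform permutation of $[k]$. By (10), a transposition in that permutation changes $Z$ by $O(L)$, and a transposition in $\pi$ changes it by $O(k)$. Exposing the two permutations one entry at a time gives a martingale, and hence
$$\operatorname{Var}(Z\mid f)=O(kL^2+k^2L)=o(k^2L^2).$$
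By Lemma B.3 and Chebyshev's inequality, with probability $1-o(1)$,
$$Z\le(c-\gamma/2)\eta kL.\tag{13}$$
We show that (13) implies $\operatorname{suc}(G)<1/k$ for large $n$.

Suppose instead that a deterministic decoder succeeds on a set $\mathcal G$ of arrays with probability at least $1/k$. Choose $U'\in\mathcal G$ to differ from $U$ in as few rows as possible, and let $\Delta$ be the number of these rows.

Changing one row of $U$ changes $\Delta$ by at most one. McDiarmid's inequality [19] therefore gives
$$1/k\le\mathbb P[\Delta=0]\le e^{-2(\mathbb E\Delta)^2/k}.$$
So $\mathbb E\Delta\le\sqrt{k\ln k}$, and $\Delta\le k^{2/3}$ with probability $1-o(1)$.

Let $W=G\setminus G^-$, which has $L_0$ positions in each row. When $\Delta\le k^{2/3}$, the following data determine $U_W$ from $(\mathbf Y,U_{G^c})$.

1. The indices of the differing rows, together with their values in both $U$ and $U'$. This takes $o(kL)$ bits.
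2. The tests whose outcomes differ between $U$ and $U'$. There are at most $2L^5k^{2/3}$ of them, so this takes $o(kL)$ bits. The decoder can now be run on the input corresponding to $U'$. It returns a set $\widehat S$ with $d(S_f(U'),\widehat S)\le\alpha k$, and so $|\widehat S|\le2k$.
3. The subset $\widehat S\cap S_f(U')$ of $\widehat S$. This takes at most $2k$ bits. Since $f$ is injective, it reveals all but at most $\alpha k$ rows of $U'$.
4. The bits of $U_W$ in those remaining rows. This takes at most $\alpha kL_0$ bits.

The event $\Delta>k^{2/3}$ contributes $o(kL)$ to the conditional entropy. Hence
$$H(U_W\mid\mathbf Y,U_{G^c})\le\alpha kL_0+o(kL).$$
By (10), $Z\ge(c\eta-o(1))kL$, which contradicts (13). ∎

### B-V. Passing to a random subset

**Lemma B.6.** For every $f$ and $\xi$,
$$\mathbb E[\operatorname{err}(\mathsf X,\mathcal S_\xi)\mid f]\ge1-\mathbb E[\operatorname{suc}(G)\mid f]-\frac{\mathbb E[J(G)\mid f]}{M-3\log_2n}-o(1).$$

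*Proof.* If $N_\xi=|\Omega|$, this is immediate. Otherwise $N_\xi=2^M$. Condition on $f$, $G$ and $\Omega$, and let $P$ be the uniform law on $\Omega$. Call an outcome vector $y$ *common* if $P(\mathbf Y=y)\ge n^32^{-M}$.

For a common $y$ and any $\widehat S\subseteq[n]$, let $\mathcal E_{y,\widehat S}$ consist of the arrays in $\Omega$ that have outcome $y$ and encode a set within distance $\alpha k$ of $\widehat S$. The number of sampled arrays in $\mathcal E_{y,\widehat S}$ is hypergeometric, with mean
$$2^MP(\mathcal E_{y,\widehat S})\le2^MP(\mathbf Y=y).$$
Chernoff bounds remain valid for sampling without replacement [18]. They show that this number exceeds its mean by $n^{-1/2}2^MP(\mathbf Y=y)$ with probability at most $e^{-n^2/3}$. There are at most $2^{M+n}\le4^n$ pairs $(y,\widehat S)$, so with probability $1-o(1)$ no such excess occurs.

In that event, the success probability of any decoder on $\mathcal S_\xi$ is at most the sum of three terms:

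- $\sum_y\max_{\widehat S}P(\mathcal E_{y,\widehat S})$, which is at most the optimal success probability under $P$;
- the total deviation, which is at most $n^{-1/2}$;
- the fraction of sampled arrays whose outcome is not common.

The last term has mean $P(\mathbf Y\text{ is not common})$. By Markov's inequality applied to $-\log_2P(\mathbf Y=y)$, this is at most $H_P(\mathbf Y)/(M-3\log_2n)$.

Averaging over the fixed bits turns the optimal success probability under $P$ into $\operatorname{suc}(G)$, and turns $H_P(\mathbf Y)$ into $J(G)$. Averaging over $G$ completes the proof. ∎

*Proof of Lemma B.1.* Take $\Xi$ and $\gamma$ from Lemma B.4, and use the same $f$ for all $\xi\in\Xi$. This does not change the sum of the expectations.

By Lemma B.2, $\psi_f\in\mathcal K$ with probability at least $\epsilon/2-o(1)$. For each such $f$, some $\xi\in\Xi$ satisfies (11). For this $\xi$, Lemmas B.3, B.5 and B.6 give
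$$\mathbb E[\operatorname{err}(\mathsf X,\mathcal S_\xi)\mid f]\ge1-\frac{\beta-\gamma}\beta-o(1).$$
The lemma follows with $\delta_0=\epsilon\gamma/(2\beta)$. ∎

### B-VI. One family for all designs

For each $\xi\in\Xi$, draw $n^32^M/N_\xi\ge n^3$ copies of $\mathcal S_\xi$. All copies are independent, and each has its own injection.

After padding with empty tests, there are at most $2^{n^2}$ designs satisfying (6). Apply Hoeffding's inequality with deviation $n^{-1/4}$, and take a union bound. W.h.p., for every such design and every $\xi$, the average of $\operatorname{err}(\mathsf X,\cdot)$ over the copies is within $n^{-1/4}$ of its mean.

Consider the multiset formed by all members of all copies. It has $|\Xi|n^32^M$ elements. A uniform element is obtained by choosing $\xi$, then a copy, then a member, each uniformly. Revealing the copy can only help the decoder. By Lemma B.1, every design satisfying (6) thus has error probability at least $\delta_0/|\Xi|-o(1)$ on this multiset.

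Members of one copy are distinct. Members of different copies are independent uniform size-$k$ sets. The expected fraction of elements that are repeated is therefore at most
$$|\Xi|\,n^32^M\Big/\binom nk=o(1),$$
since $\beta<1$.

Fix a realization in which the error bound holds and the repeated fraction is $o(1)$. Let $\mathcal S$ be its set of distinct elements. Then $\mathcal S$ satisfies (1), and the uniform laws on $\mathcal S$ and on the multiset are at total variation distance $o(1)$. Theorem II.2 follows with $\delta=\delta_0/(2|\Xi|)$.

## Appendix C: Proofs of Corollaries II.3 and II.4 (Evaluating the Bounds)

### C-I. Properties of $C$

We have $I_\nu(u)=e^{-\nu}\phi(u\nu)/\ln2$, where
$$\phi(y)=y-(e^y-1)\ln(1-e^{-y}),\qquad\phi'(y)=\sum_{j\ge1}\frac{e^{-(j-1)y}}j.$$
Thus $I_\nu$ is strictly increasing and strictly concave, with $I_\nu(0)=0$. Since $\phi(y)\le y+1$ and $\phi(0)=0$, the maximum in (2) is attained.

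It follows that $C$ is strictly increasing and that $C(u)/u$ is strictly decreasing. Together these imply that $C$ is continuous. Clearly $C(1)=1$.

Uniformly over $y>0$, we have $\phi(y)=y\max\{0,\ln\frac1y\}+O(y)$. Since $\max_\nu\nu e^{-\nu}=1/e$, this gives
$$C(u)=(1+o(1))\,\frac ue\log_2\frac1u\qquad(u\to0).\tag{14}$$

### C-II. The region where the bounds coincide

Recall that $c=1-\alpha$, and put
$$\Gamma_0(m)=F_m(0)=\frac1{cm},\qquad\Gamma_1(m)=\frac1\alpha\int_0^\alpha F_m(x)\,dx=\frac1\alpha\ln\frac m{m-\alpha}.$$
For $x>0$, the difference $F_m(x)-F_m(0)$ has the sign of $\kappa x-(1-\kappa)c$. Integrating on either side of the sign change gives
$$\Gamma(m)=\begin{cases}\Gamma_1(m),&m\le\frac12,\\[2pt]\Gamma_1(m)+E(\kappa)/\alpha,&\frac12<m<\frac1{2-\alpha},\\[2pt]\Gamma_0(m),&m\ge\frac1{2-\alpha},\end{cases}\tag{15}$$
where $E(\kappa)=\kappa^{-1}-\kappa+2\ln\kappa$. In all cases $\Gamma\ge\max\{\Gamma_0,\Gamma_1\}$, with equality in the first and third.

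If $\alpha+\beta\ge1$, then $\mu=1$ and $\Gamma(1)=1/c$. Theorem II.2 with $m=1$ gives $T^*\ge1-\alpha=T$.

Now suppose that $\alpha+\beta<1$, so that $\alpha<\mu<1$. The functions $\Gamma_0$ and $\Gamma_1$ are decreasing. They equal $1/\beta$ at $\beta/(1-\alpha)$ and at $\alpha/(1-e^{-\alpha/\beta})$, respectively. Hence
$$\beta\max\{\Gamma_0(\mu),\Gamma_1(\mu)\}=1.\tag{16}$$
Outside the strip, (15) and (16) give $\beta\Gamma(\mu)=1$. Theorem II.2 with $m=\mu$ then gives $T^*\ge\beta/C(\mu)=T$.

For the special cases listed in Corollary II.3, note that $\mu\le\alpha+\beta$ when $\alpha+\beta<1$, and that $\beta\ge\frac12$ implies $\mu\ge\frac1{2-\alpha}$.

### C-III. The strip

Assume that $\frac12<\mu<\frac1{2-\alpha}$. At $m=\frac1{2-\alpha}$, we have $\beta\Gamma(m)=\beta\Gamma_0(m)\le1$. Hence $T^*\ge\beta/C(m)>\beta$.

*The bound for small $\alpha$.* Theorem II.2 with $m=\mu$ gives
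$$T/T^*\le\beta\Gamma(\mu)\le1+\beta E(\kappa)/\alpha.$$
Let $z=\ln(1/c)$. In the strip, $c<\kappa<1$, so $E(\kappa)\le E(c)=2(\sinh z-z)$. Also $\beta\le c\mu\le c/(2-\alpha)$, so $\alpha/\beta\ge(1-c^2)/c=2\sinh z$. Therefore
$$T/T^*\le2-\frac z{\sinh z}\le1+\frac{z^2}6.$$

*The uniform bound.* Let $m=\min\{\frac{16}{15}\mu,\frac1{2-\alpha}\}$. It suffices to prove $\beta\Gamma(m)\le1$, since then
$$T/T^*\le C(m)/C(\mu)\le m/\mu\le\tfrac{16}{15}.$$
The case $m=\frac1{2-\alpha}$ was treated above. Otherwise $m$ lies in the strip, and $x:=\alpha/m$ satisfies $1-\kappa^2<x<1$. By (15),
$$e^{-\alpha\Gamma(m)}=(1-x)\,\kappa^{-2}e^{\kappa-1/\kappa},\qquad e^{-\alpha\Gamma_1(\mu)}=1-\tfrac{16}{15}x.$$
In view of (16), it suffices to show that the first quantity is at least the second. The ratio $(1-\frac{16}{15}x)/(1-x)$ is decreasing in $x$, so it is enough to check this at $x=1-\kappa^2$. There the required inequality reads
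$$e^{\kappa-1/\kappa}\ge\frac{16\kappa^2-1}{15}.$$
This is trivial for $\kappa\le\frac14$, and it holds with equality at $\kappa=1$. On $(\frac14,1]$, the logarithm of the ratio of the two sides has derivative
$$1+\frac1{\kappa^2}-\frac{2\kappa}{\kappa^2-\frac1{16}}=\frac{\kappa^2(1-\kappa)^2-\frac1{16}(1+\kappa^2)}{\kappa^2(\kappa^2-\frac1{16})}.$$
This is nonpositive because $\kappa(1-\kappa)\le\frac14$. The inequality follows, which completes the proof of Corollary II.3.

### C-IV. The limiting regimes

Part 1 of Corollary II.4 was proved in Section C-II.

For Part 2, as $\alpha\to0$ we have $\mu\to\beta$, and $T/T^*\to1$ by Corollary II.3.

For Part 3, eventually $\alpha+\beta\le\frac12$, so $T^*=\beta/C(\mu)$. Since $\lambda/(1-e^{-\lambda})>1$, eventually also $\mu=\lambda\beta/(1-e^{-\lambda})$. The claim now follows from (14).
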